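\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Eval}{\textsc{Evaluation}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Proof of the Dichotomy for Conjunctive Queries\\
on Tuple-Independent Probabilistic Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dalvi and Suciu proved that computing the probability of a fixed Boolean
conjunctive query on a tuple-independent probabilistic structure is either in
PTIME or \#P-complete, and that one can decide which case holds. We give a short,
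elementary proof. It allows self-joins, constants and relations of any arity, and
it covers unions of conjunctive queries as well. As in the original theorem, the
probabilities are arbitrary rationals and hardness is under Turing reductions.
The only hardness result we assume is that of counting the independent sets of a
bipartite graph.
\end{abstract}

\section{Problem Statement}

We work with a finite relational vocabulary and an infinite supply of
\emph{elements}. A \emph{tuple} is an expression $R(a_1,\ldots,a_k)$, where $R$
is a symbol of arity $k\ge 0$ and the $a_i$ are elements. A \emph{structure} is a
finite set of tuples. A \emph{tuple-independent probabilistic structure} $(A,p)$
is a structure $A$ with a rational number $p(t)\in[0,1]$ for each $t\in A$. It
describes a random \emph{world} $W\subseteq A$ that contains each $t$
independently with probability $p(t)$.

A \emph{conjunctive query} is an existentially closed conjunction of one or more
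relational atoms, called \emph{sub-goals}. Their arguments are variables or
constants, a constant being a fixed element. A \emph{union} is a finite
disjunction of conjunctive queries, and the empty union is \emph{false}. We write
$p(Q)$ for the probability that the random world satisfies $Q$. Each fixed union
$Q$ defines a computational problem:
\begin{description}
\item[$\Eval(Q)$] On input $(A,p)$, with the probabilities in binary, output
$p(Q)$.
\end{description}
After multiplication by the product of the denominators of the $p(t)$, the
output is a \#P function. As is customary, we therefore call the problem
\#P-complete when it is \#P-hard. All reductions are polynomial-time Turing
reductions.

\begin{theorem}[Dichotomy Theorem \cite{DS07,DS12}]\label{th:main}
Let $Q$ be a conjunctive query or, more generally, a union. Then $\Eval(Q)$ is in
PTIME or is \#P-complete. There is an algorithm that, given $Q$, says which case
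holds.
\end{theorem}

\noindent\textbf{Background and motivation.}
Dalvi and Suciu first classified the queries without self-joins \cite{DS04}. They
then treated all conjunctive queries \cite{DS07}, by means of coverages,
inversions and erasers. Their later proof for unions \cite{DS12} is the standard
one, and is the work closest to ours. Its algorithm is simple, but its hardness
proof is very long. It ranks the query, levels it, rewrites it into a
``forbidden'' query with two levels, and then analyzes the forbidden queries by
type. Kenig and Suciu \cite{KS21} redesigned the last stage so that it needs only
the probabilities $0$, $1/2$ and $1$, but they rely on the earlier stages. We know
of no previous proof that avoids this route.

The proof given here has no ranking, no leveling, no forbidden queries and no
case analysis on the shape of the query. Besides elementary algebra, it uses only
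the following result.

\begin{theorem}[Provan and Ball \cite{PB83}]\label{th:pb}
Counting the independent sets of a bipartite graph is \#P-hard.
\end{theorem}

Several ingredients are borrowed. From \cite{DS12} we take the passage to unions,
the removal of constants, inclusion-exclusion with cancellation, and the plan of
replacing the edges of a graph by blocks, with M\"obius inversion at their ends.
Obtaining a nonzero determinant from a polynomial that does not factor is also an
idea from that line of work; see \cite[Lemma~1.2]{KS21}. The principle that a
linear combination is as hard as each of its terms was developed for other
counting problems in \cite{CM16,CDM17}, and our version rests on Dedekind's
independence of characters. Amarilli and Ceylan \cite{AC22} argue through minimal
models rather than syntax, for unbounded queries on graphs. Interpolation with
parallel edges is standard \cite{Val79,DG00}, and the role of rank two is familiar
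from Bulatov and Grohe \cite{BG05}. We prove everything that we need of these
ideas.

\subsection{Overview of Results}\label{sec:overview}

\textbf{Connected unions.}
A set of tuples is \emph{connected} if the graph that joins two tuples when they
share an element is connected. The same definition, with variables for elements,
applies to the sub-goals of a constant-free query. A \emph{connected union} is a
constant-free union in which every disjunct is connected.
Section~\ref{sec:expansion} shows that evaluating a union is equivalent to
evaluating finitely many connected unions.

\medskip\noindent\textbf{Obstructions.}
Let $Q$ be a connected union with at most $r$ sub-goals per disjunct. A
\emph{minimal match} is a structure that satisfies $Q$ while none of its proper
subsets does. A structure satisfies $Q$ exactly when it contains a minimal match.
Every minimal match is a homomorphic image of a disjunct, so it is connected and
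has at most $r$ tuples. Whether a set is a minimal match depends only on that set
up to isomorphism, and not on any structure around it.

\begin{definition}
The \emph{link graph} of a structure $D$ has the tuples of $D$ as nodes, and joins
two of them when some minimal match $P\subseteq D$ contains both. We call $D$
\emph{linked} if it has at least two tuples and its link graph is connected. An
\emph{obstruction} for $Q$ is a linked structure in which no element occurs in
every tuple.
\end{definition}

A linked structure has no tuple of arity $0$, because minimal matches are
connected.

For example, the query $R(x),S(x,y)$ has no obstruction, since all tuples of a
linked structure have the same first entry. The union
$(R(x),S(x,y))\vee(S(x',y'),T(y'))$ has the obstruction $\{R(a),S(a,b),T(b)\}$.

\begin{theorem}\label{th:obstruction}
If a connected union $Q$ has an obstruction, then $\Eval(Q)$ is \#P-hard.
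\end{theorem}

This theorem, proved in Section~\ref{sec:hard}, is the source of the
simplification. We chain copies of the obstruction into a block so long that no
match reaches both of its ends. A graph built from such blocks behaves as a spin
system with finitely many states. Unique factorization of polynomials then
isolates two states on each side of the graph, and two states suffice to count
independent sets.

\medskip\noindent\textbf{Safe queries.}
If there is no obstruction, the input splits into independent parts, each of which
is a single tuple or has an element common to all its tuples. Deleting that
element lowers the arity, and we recurse. We call a union \emph{safe} when this
recursion never meets an obstruction (Definition~\ref{def:safe}).
Theorem~\ref{th:main} follows from the next statement.

\begin{theorem}\label{th:safe}
Let $Q$ be a union.
\begin{enumerate}
\item[(1)] If $Q$ is safe, then $\Eval(Q)$ is in PTIME.
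\item[(2)] If $Q$ is not safe, then $\Eval(Q)$ is \#P-hard.
\item[(3)] It is decidable whether $Q$ is safe.
\end{enumerate}
\end{theorem}

The three parts are proved in Section~\ref{sec:ptime}, Section~\ref{sec:hard} and
Appendix~\ref{app:decide}. This test takes the place of the test by inversions and
erasers in \cite{DS07}, which we neither use nor rederive.

\section{An Expansion Formula for Unions}\label{sec:expansion}

\subsection{Constants and Derivatives}

Let $C$ be a finite set of elements. We move the elements of $C$ into the relation
names. The \emph{code} of a tuple $R(\bar a)$ is $R_\pi(\bar b)$, where $\pi$ is
$\bar a$ with every entry outside $C$ replaced by $*$, and $\bar b$ lists the
replaced entries in order. For instance, if $C=\{c\}$, then $R(a,c,b)$ has the
code $R_{*c*}(a,b)$. Coding is a bijection from the tuples of the old vocabulary
to the tuples of the new vocabulary whose arguments avoid $C$. Sub-goals are coded
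in the same way, with variables counted as outside $C$.

Let $Q$ be a union whose constants lie in $C$. Form all queries that arise from a
disjunct of $Q$ by substituting elements of $C$ for some of its variables,
possibly none. Let $Q^C$ be the disjunction of their codes. It has no constants.

\begin{lemma}\label{lem:code}
A structure $W$ satisfies $Q$ if and only if its code satisfies $Q^C$. Hence
$\Eval(Q)$ and $\Eval(Q^C)$ reduce to each other.
\end{lemma}

\begin{proof}
A homomorphism from a disjunct to $W$ consists of a substitution, for the
variables sent into $C$, and a map of the other variables to elements outside $C$.
The latter is precisely a homomorphism from the code of the substituted query to
the code of $W$. For the second claim, note that $Q^C$ has no constants, so the
elements of any input for it can be renamed to avoid $C$. The input is then a
code.
\end{proof}

Now let $Q$ be constant-free, over a vocabulary of maximum arity $k\ge1$, and fix
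an element $c$. The \emph{derivative} $\partial Q$ is obtained from $Q^{\{c\}}$ by
deleting every symbol $R_\pi$ for which $\pi$ does not contain $c$, together with
the disjuncts that use such a symbol. The remaining vocabulary has maximum arity
$k-1$.

\begin{lemma}\label{lem:derivative}
$\Eval(\partial Q)$ and the restriction of $\Eval(Q)$ to structures with an
element common to all tuples reduce to each other.
\end{lemma}

\begin{proof}
Since $Q$ has no constants, we may rename the common element to $c$. The
structures with $c$ in every tuple are those whose codes use only the remaining
symbols. On these codes $Q^{\{c\}}$ agrees with $\partial Q$, and after renaming,
every input for $\partial Q$ is such a code. Apply Lemma~\ref{lem:code}.
\end{proof}

\subsection{The Expansion}

Let $\chi_Q(W)$ be $1$ if $Q$ is \emph{false} in $W$, and $0$ otherwise. Then
$\chi_{Q\vee Q'}=\chi_Q\chi_{Q'}$ and $\chi_{\mathit{false}}=1$. For a
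constant-free union $Q$ we have
\[
\chi_Q=\prod_{q}\Bigl(1-\prod_{f}(1-\chi_f)\Bigr),
\]
where $q$ ranges over the disjuncts of $Q$, and $f$ over the connected components
of $q$. Multiply out, collect logically equivalent unions, and discard those whose
coefficient is zero. The result is the \emph{expansion}
\begin{equation}\label{eq:expansion}
\chi_Q=\sum_{i=1}^{h}\kappa_i\,\chi_{Q_i},
\qquad\text{which gives}\qquad
p(\neg Q)=\sum_{i=1}^{h}\kappa_i\,p(\neg Q_i).
\end{equation}
The $\kappa_i$ are nonzero integers. The $Q_i$ are pairwise inequivalent connected
unions over the vocabulary of $Q$, and we call them the \emph{terms} of $Q$.

\begin{lemma}\label{lem:terms}
For every term $Q_i$, the problem $\Eval(Q_i)$ reduces to $\Eval(Q)$.
\end{lemma}

\begin{proof}
Write $W\sqcup K$ for the union of two structures after their elements have been
renamed apart. A connected subset of $W\sqcup K$ lies in $W$ or in $K$, so
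$\chi_{Q_j}(W\sqcup K)=\chi_{Q_j}(W)\,\chi_{Q_j}(K)$ for every $j$.

Let $v(K)=(\chi_{Q_1}(K),\ldots,\chi_{Q_h}(K))$. The linear span of these vectors
in $\mathbb{Q}^h$ is therefore closed under coordinatewise products. It also
contains the all-ones vector $v(\emptyset)$. For each $j\ne i$, some structure $K$
distinguishes $Q_i$ from $Q_j$. Then $v(K)$ or $v(\emptyset)-v(K)$ is $1$ in
coordinate $i$ and $0$ in coordinate $j$. The product of these vectors over all
$j\neq i$ is the $i$th unit vector. So that unit vector equals a finite sum
$\sum_K\alpha_K v(K)$, which we fix once and for all.

Given $(A,p)$, evaluate $Q$ on $A\sqcup K$, where the tuples of $K$ have
probability $1$. By \eqref{eq:expansion}, the probability that $Q$ is false there
is $\sum_j\kappa_j\,\chi_{Q_j}(K)\,p(\neg Q_j)$. Combining these numbers with the
coefficients $\alpha_K$ leaves $\kappa_i\,p(\neg Q_i)$.
\end{proof}

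\subsection{Safe Queries}

\begin{definition}\label{def:safe}
Let $Q$ be a constant-free union over a vocabulary of maximum arity $k$. If $k=0$,
then $Q$ is \emph{safe}. If $k\geq1$, then $Q$ is \emph{safe} when every term
$Q_i$ has no obstruction and has a safe derivative $\partial Q_i$. A union with a
nonempty set $C$ of constants is \emph{safe} when $Q^C$ is.
\end{definition}

\begin{example}\label{ex:safe}
If $k=1$, a connected set of two or more tuples involves just one element. There
are then no obstructions, and every constant-free union is safe.

Next take $q=f\wedge g$ with $f=R(x),S(x,y)$ and $g=S(x',y'),T(x')$, the running
example of \cite{DS07}. Its expansion is $\chi_q=\chi_f+\chi_g-\chi_{f\vee g}$.
For each of the three terms, all tuples of a minimal match have the same first
entry. So no term has an obstruction. The derivatives have maximum arity $1$, and
hence $q$ is safe.
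\end{example}

\section{The PTIME Algorithm}\label{sec:ptime}

\begin{proof}[Proof of Theorem~\ref{th:safe}(1)]
By Lemma~\ref{lem:code} we may assume that $Q$ is constant-free. We use induction
on the maximum arity $k$. If $k=0$, the input has a bounded number of tuples, and
we enumerate its worlds.

Let $k\ge1$. By \eqref{eq:expansion}, it is enough to compute $p(\neg Q_i)$ for
each term $Q_i$. Minimal matches have bounded size, so we can build the link graph
of the input $A$ for $Q_i$ in polynomial time. Let $A_1,\ldots,A_m$ be its
components. Every minimal match in $A$ lies inside one component, and the
components are disjoint sets of independent tuples. Therefore
\[
p(\neg Q_i)=\prod_{j=1}^{m}\Pr\,[\,W\cap A_j\not\models Q_i\,].
\]
If $A_j$ is a single tuple, its factor is immediate. Otherwise $A_j$ is linked,
and since it is not an obstruction, some element occurs in all its tuples. By
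Lemma~\ref{lem:derivative}, the factor is then obtained by evaluating
$\partial Q_i$. This union is safe and has maximum arity $k-1$, so the induction
hypothesis applies.
\end{proof}

\section{\#P-Hard Queries}\label{sec:hard}

We first check that Theorem~\ref{th:obstruction} is all we need.

\begin{proof}[Proof of Theorem~\ref{th:safe}(2) from Theorem~\ref{th:obstruction}]
Again assume that $Q$ is constant-free, and use induction on the maximum arity. If
$Q$ is not safe, then some term $Q_i$ has an obstruction or has a derivative that
is not safe. In the first case $\Eval(Q_i)$ is \#P-hard by
Theorem~\ref{th:obstruction}. In the second it is \#P-hard by induction and
Lemma~\ref{lem:derivative}. Lemma~\ref{lem:terms} transfers the hardness to $Q$.
\end{proof}

For the rest of the section, $Q$ is a connected union with at most $r$ sub-goals
per disjunct, and $D$ is an obstruction for $Q$.

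\subsection{A Long Block}

\begin{lemma}\label{lem:block}
There are a linked structure $B$ and tuples $s,t\in B$ such that no connected set
of at most $r$ tuples of $B$ contains both an element of $s$ and an element of
$t$.
\end{lemma}

\begin{proof}
Let $D=\{d_0,\ldots,d_{m-1}\}$ and $L=(r+1)m$. Take disjoint copies
$D_0,\ldots,D_L$ of $D$. For each $i<L$ and each element $a$ of $d_{i\bmod m}$,
identify the copies of $a$ in $D_i$ and $D_{i+1}$. Call the result $B$. Only
copies of the same element are ever identified, so each $D_i$ is still isomorphic
to $D$, and is therefore linked. Consecutive copies share a tuple, so $B$ is
linked.

Suppose that $D_i$ and $D_j$ share an element, where $i<j$. That element is a copy
of some $a$ occurring in all of $d_{i\bmod m},\ldots,d_{(j-1)\bmod m}$. No element
occurs in every tuple of $D$, so $j-i<m$.

Choose $s\in D_0$ and $t\in D_L$. A connected set as in the statement would lead
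from $s$ to $t$ in at most $r+1$ steps, each between two tuples that share an
element. Each step changes the index of the copy by less than $m$. This gives
$L<(r+1)m$, a contradiction.
\end{proof}

Fix $B$, $s$ and $t$. The tuples $s$ and $t$ have positive arity, and the lemma
applied to the set $\{s\}$ shows that they share no element.

\subsection{Networks and States}

A \emph{network} $\cN$ is a bipartite multigraph, with left and right vertices,
that may also have \emph{pendant} edges with only one end. Each edge $e$ is
labeled with a rational vector $p_e\in[0,1]^B$.

Give each edge its own copy of $B$. For each left vertex $u$ and each element $a$
of $s$, identify the copies of $a$ on all edges at $u$. The resulting elements are
the \emph{ports} of $u$. Do the same at each right vertex with the elements of
$t$. Now let each edge $e$ independently draw a world $W_e\subseteq B$ with tuple
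probabilities $p_e$. Let $W$ be the union of the copies of the sets $W_e$, and put
\[
Z(\cN)=\Pr\,[\,W\not\models Q\,].
\]
A tuple belongs to $W$ when at least one of the copies identified with it is
drawn. These events are independent for distinct tuples, and their probabilities
are easy to compute. So one call to $\Eval(Q)$ yields $Z(\cN)$.

The \emph{left star} of sets $W_1,\ldots,W_d\subseteq B$ is the union of copies of
these sets in which the copies of each element of $s$ are identified, and nothing
else is. \emph{Right stars} use $t$ instead. The \emph{star of a vertex} is the
left or right star, according to its side, of the sets $W_e$ on its edges.

\begin{lemma}\label{lem:local}
$W$ satisfies $Q$ if and only if the star of some vertex does.
\end{lemma}

\begin{proof}
Each star maps homomorphically into $W$, which proves one direction. For the
other, let $P\subseteq W$ be a minimal match. Assign each tuple of $P$ to an edge
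that drew it. Tuples assigned to different edges can share only ports of a common
end of those edges.

Suppose that $P$ contains ports of two different vertices. Consider the sequences
$g_1,\ldots,g_h$ in $P$ in which consecutive tuples share an element, $g_1$
contains a port of some vertex, and $g_h$ contains a port of another. One exists
because $P$ is connected. Take a shortest one, so that $h\le r$. No two tuples
$g_i,g_{i+1}$ share a port, since otherwise $g_1,\ldots,g_i$ or
$g_{i+1},\ldots,g_h$ would be a shorter such sequence. Hence all the $g_i$ are
assigned to one edge. They connect an element of $s$ to an element of $t$ in its
copy of $B$, contrary to Lemma~\ref{lem:block}.

Thus $P$ contains ports of at most one vertex. Let $w$ be that vertex. If there is
none, then $P$ is assigned to a single edge, and we let $w$ be an end of it. Since
$P$ is connected, all the assigned edges are incident with $w$. Moreover $P$ uses
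no identification made at another vertex. So the star of $w$ contains a copy of
$P$.
\end{proof}

A \emph{state} is a family $X$ of subsets of $B$ with $\emptyset\in X$. There are
finitely many states. Let $\varphi(X)$ be the value of $\chi_Q$ on the left star
of the members of $X$. Adding $\emptyset$ to a star does not change it. Repeating
a set does not change the truth value of $Q$, because the extra copy folds
homomorphically onto the first. So the value of $\chi_Q$ on the left star of
$W_1,\ldots,W_d$ is $\varphi(\{\emptyset,W_1,\ldots,W_d\})$.

Define integers $\mu(X)$, by downward induction on the states, so that
$\varphi(Y)=\sum_{X\supseteq Y}\mu(X)$ for every state $Y$. Then
\begin{equation}\label{eq:star}
\chi_Q(\text{left star of }W_1,\ldots,W_d)
=\sum_X\mu(X)\prod_{i=1}^d[\,W_i\in X\,],
\end{equation}
where a bracket is $1$ if its condition holds and $0$ otherwise. Define $\nu$ in
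the same way for right stars, and let
\[
I=\{X:\mu(X)\ne0\},\qquad J=\{Y:\nu(Y)\ne0\}.
\]

For a state $X$ and variables $x=(x_g)_{g\in B}$, put
\[
\lambda_X(x)=\sum_{K\in X}\ \prod_{g\in K}x_g\prod_{g\in B\setminus K}(1-x_g).
\]
This is the probability that a world of $B$ drawn with probabilities $x$ belongs
to $X$. The polynomial is multilinear, and its value at the indicator vector
$\one_K$ of a set $K\subseteq B$ is $[K\in X]$. Hence $\lambda_X(0)=1$, and
distinct states have distinct polynomials. Also $\lambda_X>0$ on $(0,1)^B$.

An \emph{assignment} $\sigma$ gives each left vertex $u$ a state in $I$ and each
right vertex $v$ a state in $J$. Its weight is
$\wt(\sigma)=\prod_u\mu(\sigma(u))\prod_v\nu(\sigma(v))$. For an edge $e$, let
$\sigma(e)$ be the intersection of the states of its one or two ends. By
Lemma~\ref{lem:local}, $\chi_Q(W)$ is the product over all vertices of
\eqref{eq:star} or its right-hand version. Multiplying out gives
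$\chi_Q(W)=\sum_\sigma\wt(\sigma)\prod_e[W_e\in\sigma(e)]$. The $W_e$ are
independent, so
\begin{equation}\label{eq:spin}
Z(\cN)=\sum_\sigma\wt(\sigma)\prod_e\lambda_{\sigma(e)}(p_e).
\end{equation}

\subsection{Two States on Each Side}

Call $(X_0,X_1,Y_0,Y_1)\in I^2\times J^2$ \emph{nonsingular} if, as polynomials,
\[
\lambda_{X_0\cap Y_0}\,\lambda_{X_1\cap Y_1}\ne
\lambda_{X_0\cap Y_1}\,\lambda_{X_1\cap Y_0}.
\]
All factorizations below are over $\mathbb{Q}$.

\begin{lemma}\label{lem:rank}
A nonsingular quadruple exists.
\end{lemma}

\begin{proof}
Let $\Phi(x)$ be the probability that $Q$ is false in a world of $B$ drawn with
probabilities $x$. It is a multilinear polynomial with $\Phi(\one_K)=\chi_Q(K)$,
and in particular $\Phi(0)=1$. Every $g\in B$ lies in a minimal match
$P\subseteq B$, for which $\Phi(\one_P)=0$ and $\Phi(\one_{P\setminus\{g\}})=1$.
So every variable occurs in $\Phi$.

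We claim that $\Phi$ is irreducible. Suppose that $\Phi=\Phi_1\Phi_2$ with both
factors nonconstant. As $\Phi$ is multilinear, the variables of the two factors
partition $B$ into nonempty sets $B_1$ and $B_2$. Let $P\subseteq B$ be a minimal
match. Some $\Phi_i$ vanishes at $\one_P$, and therefore also at
$\one_{P\cap B_i}$. Then $P\cap B_i$ satisfies $Q$, and $P\subseteq B_i$ by
minimality. Thus the link graph has no edge between $B_1$ and $B_2$, although $B$
is linked. This proves the claim.

Consider the network with one left vertex, one right vertex and three edges. The
first edge joins the two vertices. Its label $x^\circ$ is $x$ with $x_s$ and $x_t$
set to $0$. A pendant edge on the left draws $s$ with probability $x_s$, and
nothing else. A pendant edge on the right draws $t$ with probability $x_t$, and
nothing else. These copies of $s$ and $t$ consist of ports, so they coincide with
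the copies on the first edge. Hence $W$ is simply a world of $B$ drawn with
probabilities $x$, and \eqref{eq:spin} gives the polynomial identity
\[
\Phi=\sum_{X\in I}\sum_{Y\in J}a_X(x_s)\,b_Y(x_t)\,\lambda_{X\cap Y}(x^\circ)
\]
for certain univariate polynomials $a_X$ and $b_Y$. If no quadruple were
nonsingular, a term-by-term comparison would give
\[
\Phi\cdot\Phi|_{x_s=x_t=0}=\Phi|_{x_t=0}\cdot\Phi|_{x_s=0}.
\]
The irreducible polynomial $\Phi$ would then divide one of the factors on the
right. This is impossible, since each of them is nonzero and lacks a variable that
occurs in $\Phi$.
\end{proof}

The weights in \eqref{eq:spin} can be negative, and there can be multiplicative
relations among the $\lambda_X$. So contributions of different assignments might
cancel. The next lemma finds states for which we can rule this out.

\begin{lemma}\label{lem:two}
There is a nonsingular quadruple $(X_0,X_1,Y_0,Y_1)$ with the following property.
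If $0\le a\le N$ and $T_1,\ldots,T_N\in I$ satisfy
\[
\lambda_{T_1}\cdots\lambda_{T_N}=\lambda_{X_0}^{N-a}\,\lambda_{X_1}^{a},
\]
then exactly $a$ of the $T_i$ equal $X_1$ and the others equal $X_0$. The same
holds for $J$, $Y_0$ and $Y_1$.
\end{lemma}

\begin{proof}
Let $F(X)$ be the set of irreducible factors of $\lambda_X$, each scaled to have
constant term $1$. A multilinear polynomial has no repeated factor, so $\lambda_X$
is the product of $F(X)$. In particular the size
$\delta(X,X')=|F(X)\mathbin{\triangle}F(X')|$ of the symmetric difference is
positive when $X\neq X'$. Choose a nonsingular quadruple that minimizes
$\delta(X_0,X_1)+\delta(Y_0,Y_1)$. By symmetry it suffices to treat $I$.

Let $T$ be one of the $T_i$. A member of $F(X_0)\cap F(X_1)$ divides the product
$N$ times, so it divides each of the $N$ factors. Every irreducible factor of the
product lies in $F(X_0)\cup F(X_1)$. Thus
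\[
F(X_0)\cap F(X_1)\subseteq F(T)\subseteq F(X_0)\cup F(X_1),
\]
which gives $\delta(X_0,T)+\delta(T,X_1)=\delta(X_0,X_1)$. Suppose that $T$ is
neither $X_0$ nor $X_1$. Then both summands are smaller than $\delta(X_0,X_1)$.
Consider the rational functions
$\rho(X)=\lambda_{X\cap Y_0}/\lambda_{X\cap Y_1}$. Nonsingularity says that
$\rho(X_0)\ne\rho(X_1)$, so $\rho(T)\neq\rho(X_b)$ for some $b\in\{0,1\}$. Then
$(X_b,T,Y_0,Y_1)$ is nonsingular, contradicting minimality.

So every $T_i$ is $X_0$ or $X_1$. These two states are distinct, and the
multiplicity in the product of any member of $F(X_0)\mathbin{\triangle}F(X_1)$
determines how often each occurs.
\end{proof}

Fix such a quadruple, and write $M_{ij}=\lambda_{X_i\cap Y_j}$ for
$i,j\in\{0,1\}$. Everything chosen so far depends only on $Q$.

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{th:obstruction}]
Let $G=(U,V,E)$ be a bipartite graph with $n\geq1$ vertices and $m$ edges. We
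count its independent sets with an oracle for $\Eval(Q)$, which suffices by
Theorem~\ref{th:pb}. Put
\[
d(w)=1+(n+1)\deg(w),\qquad
N_U=\sum_{u\in U}d(u),\qquad N_V=\sum_{v\in V}d(v).
\]
Dividing the sum of $d$ over a set of vertices by $n+1$ gives the size of the set
as remainder and its total degree as quotient.

Let $x,y,z$ be three disjoint vectors of variables, each indexed by $B$. For
$\ell\ge1$, form a network $G_\ell$ with left vertices $U$ and right vertices $V$.
Replace each edge of $G$ by $\ell$ parallel edges labeled $z$. Attach
$\ell\,d(u)$ pendant edges labeled $x$ to each $u\in U$, and $\ell\,d(v)$ pendant
edges labeled $y$ to each $v\in V$. By \eqref{eq:spin},
$Z(G_\ell)=\sum_\sigma\wt(\sigma)\,\Lambda_\sigma^{\ell}$, where
\[
\Lambda_\sigma=\prod_{u\in U}\lambda_{\sigma(u)}(x)^{d(u)}
\prod_{v\in V}\lambda_{\sigma(v)}(y)^{d(v)}
\prod_{uv\in E}\lambda_{\sigma(u)\cap\sigma(v)}(z).
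\]

\emph{Step 1: interpolation.}
Let $N=N_U+N_V+m$. Let $\cL$ be the set of all products of $N$ polynomials, with
repetition, from the fixed finite list of all $\lambda_X(x)$, $\lambda_X(y)$ and
$\lambda_X(z)$. It contains every $\Lambda_\sigma$ and has polynomially many
members. Each member has a bounded number of variables, degree at most $N|B|$, and
coefficients of $O(N)$ bits. So we can list $\cL$ in polynomial time. For
$\Lambda\in\cL$, let $\Gamma(\Lambda)$ be the total weight of the assignments with
$\Lambda_\sigma=\Lambda$. Then
\begin{equation}\label{eq:vandermonde}
Z(G_\ell)=\sum_{\Lambda\in\cL}\Gamma(\Lambda)\,\Lambda(x,y,z)^\ell .
\end{equation}

The product of the pairwise differences of the members of $\cL$ is a nonzero
polynomial of degree at most $\Delta=|\cL|^2N|B|$. It is therefore nonzero at some
point of the grid
\[
\Bigl\{\tfrac{1}{\Delta+2},\ldots,\tfrac{\Delta+1}{\Delta+2}\Bigr\}^{3|B|}.
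\]
The grid has polynomial size, so exhaustive search finds a point where the members
of $\cL$ take distinct values. These values are positive. At this point, obtain
$Z(G_\ell)$ from the oracle for $\ell=1,\ldots,|\cL|$. The equations
\eqref{eq:vandermonde} form an invertible Vandermonde system whose entries have
polynomially many bits. Solving it gives every $\Gamma(\Lambda)$.

\emph{Step 2: reading off the independent sets.}
For $S\subseteq U\cup V$, let $\sigma_S$ be the assignment that uses $X_1$ and
$Y_1$ on $S$, and $X_0$ and $Y_0$ elsewhere. The \emph{profile} of $S$ is
$(i,j,\alpha,\beta)$, where $i$ and $j$ are the sizes of $S\cap U$ and $S\cap V$,
and $\alpha$ and $\beta$ are their total degrees. If $S$ contains both ends of
exactly $\gamma$ edges, then the factor of $\Lambda_{\sigma_S}$ in the variables
$z$ is
\begin{equation}\label{eq:edges}
M_{00}^{\,m-\alpha-\beta+\gamma}\,M_{10}^{\,\alpha-\gamma}\,
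M_{01}^{\,\beta-\gamma}\,M_{11}^{\,\gamma}.
\end{equation}

Let $\pi=(i,j,\alpha,\beta)$ be any quadruple of nonnegative integers with
$i\le|U|$, $j\le|V|$ and $\alpha+\beta\le m$. The profile of every independent set
is of this form. Put $a=i+(n+1)\alpha$ and $b=j+(n+1)\beta$, and define
$\Lambda_\pi\in\cL$ by
\[
\Lambda_\pi=\lambda_{X_0}(x)^{N_U-a}\lambda_{X_1}(x)^{a}\cdot
\lambda_{Y_0}(y)^{N_V-b}\lambda_{Y_1}(y)^{b}\cdot
M_{00}(z)^{m-\alpha-\beta}M_{10}(z)^{\alpha}M_{01}(z)^{\beta}.
\]
We claim that $\Lambda_\sigma=\Lambda_\pi$ if and only if $\sigma=\sigma_S$ for an
independent set $S$ of profile $\pi$.

The ``if'' direction follows from the definition of $d$ and from \eqref{eq:edges}
with $\gamma=0$. Conversely, suppose that $\Lambda_\sigma=\Lambda_\pi$. Set
$y=z=0$, which turns all factors in those variables into $1$. By
Lemma~\ref{lem:two}, every left vertex has state $X_0$ or $X_1$, and the values
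$d(u)$ of those in state $X_1$ sum to $a$. Setting $x=z=0$ gives the corresponding
statement on the right. So $\sigma=\sigma_S$ for some $S$, and division by $n+1$
shows that $S$ has profile $\pi$. Finally set $x=y=0$. Comparison with
\eqref{eq:edges} gives
\[
\Bigl(\frac{M_{00}M_{11}}{M_{01}M_{10}}\Bigr)^{\gamma}=1 .
\]
The fraction equals $1$ at $z=0$, but by nonsingularity it is not identically $1$.
It is thus a nonconstant rational function, which forces $\gamma=0$. So $S$ is
independent, and the claim is proved.

All sets of profile $\pi$ give assignments of the same nonzero weight. The number
of independent sets of profile $\pi$ is therefore
\[
\frac{\Gamma(\Lambda_\pi)}
{\mu(X_0)^{|U|-i}\,\mu(X_1)^{i}\,\nu(Y_0)^{|V|-j}\,\nu(Y_1)^{j}}.
\]
Summing over the polynomially many $\pi$ counts all independent sets of $G$.
\end{proof}

\section{Conclusions}

The dichotomy follows from three facts. A constant-free union is exactly as hard
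as its terms taken together. A connected union without an obstruction is exactly
as hard as its derivative, which has lower arity. A connected union with an
obstruction is \#P-hard.

Our reduction chooses probabilities that depend on the size of the input graph.
It therefore does not give the refinement to the probabilities $0$, $1/2$ and $1$
proved in \cite{KS21}, and it would be interesting to have an equally short proof
of that result. We have also made no attempt to optimize the running time of the
safety test.

\appendix

\section{Examples of Obstructions}

The following connected queries are shown to be hard in \cite{DS07}. By
Theorem~\ref{th:obstruction}, it is enough to exhibit an obstruction for each.
\begin{center}
\begin{tabular}{|l|l|}\hline
Query & Obstruction\\\hline
$R(x),S(x,y),T(y)$ & $\{R(a),S(a,b),T(b)\}$\\
$R(x,y),R(y,z)$ & $\{R(a,b),R(b,c),R(c,d)\}$\\
$R(x),S(x,y),S(y,x)$ & $\{R(a),S(a,b),S(b,a),R(b)\}$\\\hline
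\end{tabular}
\end{center}

\noindent\textbf{Inversions.}
The query $H_k$ of \cite{DS07} is the conjunction of the sentences
\[
f_0=R(x),S_0(x,y),\qquad
f_i=S_{i-1}(x,y),S_i(x,y)\ \ (1\le i\le k),\qquad
f_{k+1}=S_k(x,y),T(y),
\]
each with its own variables. Disjunctions of different subsets of the $f_i$ are
inequivalent, so $f_0\vee\cdots\vee f_{k+1}$ is a term of $H_k$, with coefficient
$\pm1$. This term has the obstruction $\{R(a),S_0(a,b),\ldots,S_k(a,b),T(b)\}$.
Hence $H_k$ is \#P-hard.

\medskip\noindent\textbf{Cancellation.}
The erasers of \cite{DS07} serve to cancel hard terms. Here such cancellations
happen when the expansion is collected. Let $f$ and $g$ be the two components of
$H_0$, let $U$ and $V$ be symbols of arity $0$, and let
$Q=(U\wedge f)\vee(U\wedge V)\vee(V\wedge g)$. Then
\[
\chi_Q=\chi_{U\vee V}+\chi_{V\vee f}-\chi_{U\vee V\vee f}
+\chi_{U\vee g}-\chi_{U\vee V\vee g}.
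\]
Every union containing both $f$ and $g$ has cancelled. The remaining terms have no
obstruction, and their derivatives are safe by Example~\ref{ex:safe}. So $Q$ is
safe.

\section{Proof of Theorem~\ref{th:safe}(3)}\label{app:decide}

The recursion in Definition~\ref{def:safe} ends because the arity drops, and codes
and derivatives are computable. Two constant-free unions with at most $r$
sub-goals per disjunct are equivalent exactly when they agree on all structures
with at most $r$ tuples. There are finitely many such structures up to renaming,
so the expansion is computable too.

It remains to decide whether a connected union has an obstruction. We can check
whether a given structure is one, so it suffices to bound the size. Let $k$ be the
maximum arity. Let $\tau$ be the number, up to renaming of elements, of pairs
$(g,a)$ consisting of a tuple $g$ and an element $a$ of $g$. This number is finite
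and computable from the vocabulary.

\begin{lemma}
If a connected union with at most $r$ sub-goals per disjunct has an obstruction,
then it has one with at most $kr\tau$ tuples.
\end{lemma}

\begin{proof}
Fix a tuple $g_0$ of an obstruction $D$, and let $a$ be an element of $g_0$. An
\emph{escape} for $a$ is a sequence of tuples $g_0,g_1,\ldots,g_h$, not
necessarily in $D$, such that consecutive tuples lie in a common minimal match and
$a$ does not occur in $g_h$. An escape exists, because $D$ is linked and some tuple
of $D$ omits $a$.

Take a shortest escape, so that $a$ occurs in $g_0,\ldots,g_{h-1}$. If $h>\tau$,
there are indices $i<j<h$ and a permutation $\theta$ of the elements with
$\theta(a)=a$ and $\theta(g_j)=g_i$. Then
$g_0,\ldots,g_i,\theta(g_{j+1}),\ldots,\theta(g_h)$ is a shorter escape. Hence
$h\le\tau$.

Choose a shortest escape for each of the at most $k$ elements of $g_0$, and a
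minimal match for each step of each escape. The union of these matches is linked,
contains $g_0$, and has at most $kr\tau$ tuples. Each element of $g_0$ is missing
from one of its tuples, so it is an obstruction.
\end{proof}

\end{document}
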